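# Sharp moment conditions for likelihood propagation in geometric community detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient algorithms for exact recovery in the Geometric Hidden Community Model propagate labels by maximum likelihood, treating earlier estimates as true, and then refine the result. Hoeneveld, Otto and Sala analysed a greedy algorithm of this kind under bounded log-likelihood ratios, and asked whether boundedness can be dropped. We determine the cost of dropping it. Normalize the signal strength so that the information-theoretic threshold is 1, and assume only that the Rényi divergences of order $\alpha\in(1,2]$ between edge-weight distributions are bounded. In dimension $d\ge2$, the worst-case threshold of the greedy algorithm, started on a sufficiently large initial cube, is exactly $2/\alpha$. With two or more refinement rounds it is exactly $\max\{1,2/(2\alpha-1)\}$. The lower bounds hold in every dimension, for every propagation order chosen from the locations and the data among vertices already labeled. Gaussian weights with unequal variances can cost such algorithms a factor arbitrarily close to 2. For $\alpha=2$ and $d\ge2$, the unmodified algorithm reaches the information-theoretic threshold without any witness-connectivity condition.

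## 1. Introduction

In the Geometric Hidden Community Model (GHCM) [6, 7], vertices have observed locations and hidden community labels. Each nearby pair carries a weight whose distribution depends on the two labels and on the distance. Exact recovery of the labels is impossible when a Chernoff–Hellinger quantity $\Theta$, defined in (1) below, is less than 1 [7].

The efficient algorithms of [5, 6, 7, 9] share one design. They label a small region, extend the labeling by maximum likelihood as if all earlier estimates were correct, and finally relabel each vertex from its whole neighborhood. Hoeneveld, Otto and Sala [9] gave a greedy, discretization-free version. They proved that it succeeds for $\Theta>1$ under three assumptions: witness connectivity, separation at short distances, and bounded log-likelihood ratios. They observed that without the last assumption a single wrong label may mislead its neighbors, and they posed its removal as an open problem. We ask: *how heavy can the tails of the likelihood ratios be before propagation misses the threshold, and by how much does it then miss?*

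We measure tails by the order $\alpha$ up to which Rényi divergences are bounded.

- **Lower bounds.** For $\alpha<2$, there are models with $\Theta$ arbitrarily close to $2/\alpha$ on which the greedy algorithm fails. It also fails with any other order chosen from the locations and the data among labeled vertices. For $\alpha<3/2$, there are models with $\Theta$ arbitrarily close to $2/(2\alpha-1)$ on which no number of refinement rounds helps. The same happens for Gaussian weights with $\Theta$ arbitrarily close to 2.

- **Matching upper bounds.** For $d\ge2$, the greedy algorithm attains both bounds, with one and two refinement rounds respectively, once its initial cube is enlarged by a constant factor. None of the three assumptions is needed. For $\alpha=2$ the enlargement is unnecessary. This also settles, for $d\ge2$, the other open problem of [9]: their algorithm succeeds throughout the regime they call Region B, where $\Theta>1$ but witness connectivity fails.

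The lower bounds concern a class of algorithms. They are not information-theoretic, as Section 5 explains.

**Related Work.** Propagation followed by refinement was introduced by Gaudio, Niu and Wei [8], matching the impossibility result of Abbe, Baccelli and Sankararaman [1]. The extensions in [5, 6, 7, 9] assume bounded log-likelihood ratios, apart from Gaussian cases in [5, 6]. The Gaussian applications there, synchronization and submatrix localization, have a common variance and hence finite Rényi divergences of every order.

The closest moment conditions are due to Avrachenkov, Dreveton and Leskelä [2]. For sparse homogeneous block models without geometry, they show that a bounded divergence of order $1+s$, with $s\le1/2$, lets a leave-one-out refinement attain a fraction $2s$ of the optimal error exponent. In particular, order $3/2$ suffices there. We borrow their way of paying for a wrong label, which also appears in [3]. These are sufficient conditions, and we know of no earlier converse. Other borrowed ideas are credited where they are used.

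## 2. Model and Main Results

Put $L=\log n$ and measure distances in units of $L^{1/d}$. The vertex set $V$ is a Poisson process of intensity $\lambda L$ on a cubical $d$-dimensional torus of volume $n/L$. The labels $\sigma^*(v)$ are independent with law $\pi$ on a set $Z$ of size $k\ge2$, and all $\pi_a>0$. Let $N(u)$ be the set of other vertices within distance $r$ of $u$.

Given locations and labels, neighboring pairs carry independent weights
$$X_{uv}\sim P_{\sigma^*(u)\sigma^*(v)}(\|u-v\|).$$
Here $P_{ab}(y)=P_{ba}(y)$ has density $p_{ab}(\cdot\,;y)$ with respect to a measure $\mu$. We omit $y$ when it is clear. All parameters are known and independent of $n$.

A permutation of $Z$ is *permissible* if it preserves $\pi$ and, for almost every $y$, the array $(P_{ab}(y))$. *Exact recovery* means returning $\omega\circ\sigma^*$ for some permissible $\omega$ with high probability (w.h.p.).

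Write $\phi_t(P,Q)=\int p^tq^{1-t}\,d\mu$ and
$$\Theta=\min_{a\ne b}\ \sup_{0<t<1}\ \lambda\int_{|x|\le r}\sum_{c}\pi_c\Big(1-\phi_t\big(P_{ac}(|x|),P_{bc}(|x|)\big)\Big)dx. \tag{1}$$
In the notation of [9], $\Theta=\lambda\nu_dr^d\min_{a\ne b}D_+(P_a\|P_b)$, where $\nu_d$ is the volume of the unit ball.

**Assumption $\mathrm M_\alpha$ ($\alpha>1$).** There is $K<\infty$ such that, for almost every $y\le r$, the distributions $P_{ab}(y)$ are mutually absolutely continuous and
$$\int p_{ab}^{\alpha}\,p_{a'b'}^{1-\alpha}\,d\mu\le K\qquad\text{for all }a,b,a',b'.$$
By convention, $\mathrm M_1$ imposes no condition.

Thus $\mathrm M_2$ says that the $\chi^2$-divergences are bounded. Bounded log-likelihood ratios (Assumption 3 of [9]) imply every $\mathrm M_\alpha$.

Our examples satisfy the other two hypotheses of [9], their Assumptions 1 and 2. For $Z=\{0,1\}$ these hold whenever $\lambda\nu_dr^d>2$ and $\phi_{1/2}(P_{01}(y),P_{aa}(y))$ is bounded away from 1 for $y\le r$ and $a\in Z$.

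Section 3 defines propagation algorithms, the full-source property, and the greedy algorithm $\mathrm A_R$ with initial cube $[-R,R]^d$. Algorithm A of [9] is $\mathrm A_r$ with one refinement round.

**Theorem 1 (Lower bounds).** *Let $d\ge1$.*

*(a) Let $1\le\alpha<2$ and $\theta<2/\alpha$. There is a two-community GHCM with $\Theta>\theta$, satisfying $\mathrm M_\alpha$ and Assumptions 1 and 2 of [9], on which every full-source propagation algorithm with one refinement round fails w.h.p.*

*(b) Let $1\le\alpha<3/2$ and $\theta<2/(2\alpha-1)$. There is such a model on which, for every propagation algorithm, w.h.p. the labeling is wrong after every refinement round.*

**Theorem 2 (Achievability).** *Let $d\ge2$ and $1\le\alpha\le2$. Suppose that $\mathrm M_\alpha$ holds and $\Theta>1$.*

*(a) If $\Theta>2/\alpha$, then $\mathrm A_R$ with one refinement round achieves exact recovery for every sufficiently large constant $R$. If $\alpha=2$, every $R\ge r$ works.*

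*(b) If $\Theta>2/(2\alpha-1)$, then $\mathrm A_R$ with two or more refinement rounds achieves exact recovery for every sufficiently large constant $R$.*

For $d\ge2$ and large $R$, the worst-case thresholds for $\Theta$ under $\mathrm M_\alpha$ are therefore as follows.

| Refinement rounds | $1\le\alpha\le3/2$ | $3/2\le\alpha\le2$ | $\alpha\ge2$ |
|---|---|---|---|
| one | $2/\alpha$ | $2/\alpha$ | $1$ |
| two or more | $2/(2\alpha-1)$ | $1$ | $1$ |

The largest loss already occurs within a standard family.

**Theorem 3 (Gaussian weights).** *For every $d\ge1$ and $\theta<2$ there is a two-community GHCM with $\Theta>\theta$ and centered Gaussian weights, whose variances do not depend on $y\in[0,r]$, with the following properties. It satisfies Assumptions 1 and 2 of [9]. For every propagation algorithm, w.h.p. the labeling is wrong after every refinement round.*

## 3. Propagation Algorithms

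Given estimated labels $\hat\sigma$ on a *source* $S\subseteq N(u)$, the *plug-in rule* gives $u$ a label maximizing
$$a\longmapsto\prod_{z\in S}p_{a\hat\sigma(z)}(X_{uz}).$$
Ties are broken by a fixed order on $Z$.

**Definition.** A *propagation algorithm* has three phases.

1. **Initialization.** The locations determine a set $V_0\subseteq V$ with $|V_0|/n\to0$ in probability. Let $\mathcal F_0$ be generated by all locations, the true labels and weights inside $V_0$, and auxiliary randomness. The vertices of $V_0$ receive $\mathcal F_0$-measurable labels in $Z\cup\{*\}$ and count as processed.

2. **Propagation.** Step $i$ selects, $\mathcal F_{i-1}$-measurably, an unprocessed vertex $v_i$ and a source among its neighbors with labels in $Z$. The source must be nonempty if such neighbors exist. The plug-in rule labels $v_i$. Then $\mathcal F_i$ is obtained by revealing $\sigma^*(v_i)$ and the weights from $v_i$ to processed vertices. This continues until every vertex is processed.

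3. **Refinement.** A round applies the plug-in rule to all vertices simultaneously, each using all its neighbors with labels in $Z$.

The algorithm is *full-source* if each source in Phase 2 contains every available neighbor. The order is allowed to depend on past true labels, which only strengthens the lower bounds.

The *affinity information* of [9] is
$$\mathcal I_S(u)=\min_{a\ne b}\ \sup_{0<t<1}\ \sum_{z\in S}-\log\phi_t\big(P_{a\hat\sigma(z)}(\|u-z\|),P_{b\hat\sigma(z)}(\|u-z\|)\big).$$
We write $\mathcal I^*_S(u)$ for the same quantity with $\sigma^*$ in place of $\hat\sigma$. Both are nondecreasing in $S$.

**Algorithm $\mathrm A_R$.** Label $V_0=V\cap[-R,R]^d$ by maximum a posteriori (MAP) estimation on the induced subgraph. Then repeatedly select the unprocessed vertex with the largest affinity information on its labeled neighbors, breaking ties by location, and label it using all those neighbors. Finally, refine.

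This is a full-source propagation algorithm. For constant $R$ it runs in polynomial time w.h.p., as in [9].

The block-based Algorithm B of [9] is also a propagation algorithm, with $V_0$ comprising the initial cube and the unoccupied blocks. If its loop misses an occupied block, its output is undefined, and we count that as a failure. Theorems 1(b) and 3 therefore apply to it.

## 4. Proof Sketch

**Lower bounds.** In any order, a vertex has on average half of its neighbors behind it. In our examples such a vertex $u$ is mislabeled with probability about $n^{-\Theta/2}$. Assumption $\mathrm M_\alpha$ allows a single edge $uv$ to have log-likelihood ratio $hL$ with probability about $n^{-(\alpha-1)h}$. This edge correctly reports that $u$ and $v$ share a community, and so it copies the error to $v$.

We arrange that a full neighborhood supplies evidence at most about $\Theta L$ for the truth. Then $h=\Theta/2$ lets the pair survive one round, at total cost $n^{-\alpha\Theta/2}$. The value $h=\Theta$ keeps an error in the pair forever, at cost $n^{-(\alpha-1/2)\Theta}$.

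**Upper bounds.** The greedy rule selects a vertex of low affinity only if every unprocessed vertex has low affinity. For $d\ge2$ the unprocessed set then splits into bounded components, and each component has two disjoint, poorly informative half-balls beside it. This controls the errors made from correct sources.

An error that survives refinement requires such an error and, nearby, a second vertex that a few wrong neighbors can mislead. We show that the two probability bounds multiply.

## 5. Discussion and Open Problems

The loss in Theorem 1 is caused by the plug-in rule. Following the noise-addition step of Xu, Jog and Loh [12], replace each weight, with probability $\epsilon$, by a sample from $k^{-2}\sum_{a,b}P_{ab}(y)$. This *smoothing* bounds the log-likelihood ratios and preserves exactly the equalities among the $P_{ab}(y)$. By dominated convergence, it also preserves $\Theta>1$ for small $\epsilon$. For $d\ge2$, Theorem 2(a) then applies with $\alpha=2$. So the change of rule anticipated in [9] is necessary, and a small one suffices.

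Our thresholds are worst-case over $\mathrm M_\alpha$, and we do not treat equality. Three questions remain open:

- the threshold for an individual heavy-tailed model;
- matching upper bounds for $d=1$;
- whether $R=r$ attains the bounds of Theorem 2 when $\alpha<2$.

## Appendix A. Preliminaries

We use the Mecke equation and the generating functional of the Poisson process [10]. By Poisson tail bounds, w.h.p. $|V|=(1+o(1))\lambda n$ and every unit ball contains $O(L)$ vertices. Constants $c,C>0$ may depend on any parameter except $n$.

**Lemma 4.** *Fix a point $u$. Let $A$ be a subset of the ball of radius $r$ about $u$ that contains at least a fraction $\gamma$ of every sphere about $u$ of radius in $(0,r]$. Then*
$$\mathbb E\exp\big(-\mathcal I^*_{V\cap A}(u)\big)\le k^2n^{-\gamma\Theta}.$$

*Proof.* For any numbers $t_{ab}\in(0,1)$, the random variable is at most
$$\sum_{a\ne b}\prod_{z\in V\cap A}\phi_{t_{ab}}(P_{a\sigma^*(z)},P_{b\sigma^*(z)}).$$
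Each product has expectation $\exp\big(-\lambda L\int_A\sum_c\pi_c(1-\phi_{t_{ab}}(P_{ac},P_{bc}))\big)$. The integrand is radial and nonnegative, so the integral is at least $\gamma$ times the integral over the ball. Optimize each $t_{ab}$. ∎

The next lemma produces rare events against an adaptive order. Condition on the locations and consider $M$ *trials*. Before step $i$ we may, $\mathcal F_{i-1}$-measurably, assign that step to one trial and name a *target* event $A_i\in\mathcal F_i$. Put $q_i=\mathbb P(A_i\mid\mathcal F_{i-1})$. A trial *fails* if one of its targets does not occur, and it then receives no more steps.

**Lemma 5.** *Suppose that, for each trial, the product of the $q_i$ over its steps is almost surely at least $p>0$. Then the probability that all trials fail is at most $(1-p)^M$.*

*Proof.* Let $Y_{j,i}=p\prod_l\mathbf 1_{A_l}/q_l$, with the product over the steps $l\le i$ of trial $j$. Each $Y_{j,\cdot}$ is a martingale with values in $[0,1]$. At each step at most one of them moves, and which one is known in advance. Hence $\prod_j(1-Y_{j,i})$ is a nonnegative martingale. It starts at $(1-p)^M$, and it ends at 1 if all trials fail. ∎

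## Appendix B. Proofs of the lower bounds

Here $Z=\{0,1\}$, and only the identity will be permissible. The *score* of an edge to a neighbor with estimated label $c$ is $\log(p_{1c}/p_{0c})$, evaluated at its weight. A positive total score makes the plug-in rule return 1.

### B.1. Proof of Theorem 1

Put $\zeta=\alpha/2$ in case (a) and $\zeta=\alpha-1/2$ in case (b). Fix $\theta'>0$ with $\theta<\theta'<1/\zeta$. We choose $\beta>0$ small, then $r$ large, then $\eta>0$ small. The symbol $o_\beta(1)$ denotes quantities, independent of $n$, $r$ and $\eta$, that tend to 0 with $\beta$.

**The model.** Let $\pi=(\frac12,\frac12)$ and
$$\lambda\nu_d=\theta'/\beta,\qquad \tau=\alpha-1+\beta\in(0,1),\qquad \beta'=\beta e^{-1/\beta}.$$
Call an edge *short* if its length is at most 1. A weight between communities $a$ and $b$ is a triple $(Y^0,Y^1,H)$ with independent coordinates.

- On a short edge, $Y^c$ is Bernoulli with mean $\beta$ if $a+b>c$, and with mean $\beta'$ otherwise. On other edges, $Y^0=Y^1=0$.
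- With probability $1-\eta$, $H=0$. Otherwise $H$ has density $f(x)$ if $a=b$ and $f(-x)$ if $a\ne b$. Here $f(x)=c_\tau e^{-\tau x}$ for $x>0$, $f(x)=c_\tau e^{(1+\tau)x}$ for $x<0$, and $c_\tau$ normalizes.

We have $f(x)/f(-x)=e^x$ and $\int f(x)e^{(\alpha-1)x}dx<\infty$, so $\mathrm M_\alpha$ holds. The coordinate $H$ separates $P_{01}$ from $P_{00}$ and $P_{11}$ uniformly on $[0,r]$, which gives Assumptions 1 and 2 of [9].

Using only the bit $Y^c$, on short edges we have
$$\phi_t(P_{0c},P_{1c})\le\beta e^{-t/\beta}+1-(1-t)\beta.$$
Taking $t=\sqrt\beta$ gives $\Theta\ge(1-o_\beta(1))\theta'>\theta$.

Put $g=\log\frac{1-\beta'}{1-\beta}$. The score of a short edge to a neighbor labeled $c$ is
$$Y^c/\beta-g(1-Y^c)+(2c-1)H. \tag{2}$$
For other edges the score is $(2c-1)H$. Set $D=(1+\beta)\lambda\nu_dL$, so that $gD=(1+o_\beta(1))\theta'L$.

**Light vertices.** Place order $n/L$ cubes of diameter $r$ in the torus, at mutual distances greater than $2r$. Take $r$ so large that the layer within distance 1 of a cube's boundary has at most a fraction $\beta/8$ of its volume.

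Let $m_Q$ be the number of vertices of $V\setminus V_0$ in a cube $Q$. Call $Q$ *typical* if:

- $m_Q\ge\frac12\lambda L\operatorname{vol}(Q)$;
- every vertex in $Q$ has at most $D$ short edges and at most $2\lambda\nu_dr^dL$ edges in all;
- at most $\beta m_Q/2$ vertices in $Q$ belong to $V_0$ or to the boundary layer.

By Poisson tail bounds, Markov's inequality and $|V_0|=o(n)$, w.h.p. at least half the cubes are typical. Fix such locations.

Call a vertex *light* if, when selected, it has at most $(\frac12+\beta)D$ short edges to processed vertices. Sum these edge counts over the $m_Q$ vertices of a typical cube. Edges with both ends among them contribute at most $m_QD/2$. Every other edge has an end in $Q$ that lies in $V_0$ or the boundary layer, so these contribute at most $\beta m_QD/2$.

For large $n$ the total is less than $(m_Q-2)(\frac12+\beta)D$. Hence every order produces at least three light vertices in each typical cube.

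**The trials.** Each typical cube is a trial. Let $u$ and $v$ be its second and third light vertices. They are neighbors, and each is recognized when it is selected. The source of $u$ is nonempty, because the first light vertex is a labeled neighbor of $u$.

Let $s\le(\frac12+\beta)D$ be the number of short edges from $u$ to its source. Put
$$h=g\max\{D-s,\ (\tfrac12+\beta)D\}\ \text{ in case (a)},\qquad h=gD\ \text{ in case (b)}.$$
We impose the following requirements, each as a target at the step where its variable is revealed. For a source edge, $c$ denotes the estimated label of its other end.

1. $\sigma^*(u)=\sigma^*(v)=0$.
2. A prescribed set of $\lceil\beta gs\rceil\le s$ short source edges of $u$ have $Y^c=1$.
3. One prescribed source edge of $u$ has $(2c-1)H>0$.
4. $H_{uv}>h$.
5. All remaining edges at $u$ or $v$ have $H=0$.

These steps process vertices within distance $r$ of the cube, so no step belongs to two trials.

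Requirements 1 and 3 contribute constant factors to the product of conditional probabilities. Requirement 2 contributes at least $\beta'\exp\big(-(1+\beta\log\frac1\beta)gs\big)$. Requirement 4 contributes a constant times $e^{-\tau h}$. For small $\eta$, requirement 5 contributes at least $n^{-\beta}$.

Since $\tau<1$,
$$gs+\tau h\le\begin{cases}(1+\tau)(\frac12+\beta)\,gD&\text{in case (a)},\\[2pt](\frac12+\beta+\tau)\,gD&\text{in case (b)}.\end{cases}$$
The product is therefore at least $c\,n^{-\zeta\theta'-o_\beta(1)}$. We have $\zeta\theta'<1$, and there are order $n/L$ trials. For small $\beta$, Lemma 5 shows that w.h.p. some trial meets all its requirements.

**The error persists.** Consider such a trial. By (2) and requirements 2, 3 and 5, the source of $u$ has positive total score. So $u$ receives the wrong label 1.

In case (a), the source of $v$ contains $u$. Its total score is at least $H_{uv}-(\frac12+\beta)gD>0$, so $v$ is labeled 1 as well. In the refinement of $u$, the old source still has positive score, and the other edges contribute at least $H_{uv}-g(D-s)>0$. Thus $u$ remains wrong.

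In case (b), suppose one of $u,v$ currently has label 1. In the next round the other has score at least $H_{uv}-gD>0$. By induction, at least one of them is wrong after every round. ∎

### B.2. Proof of Theorem 3

Fix $\theta'>0$ with $\theta<\theta'<2$. Take $r=1$, $\pi_0=\eta<1/2$, and
$$P_{01}=\mathcal N(0,1),\qquad P_{11}=\mathcal N(0,1+\beta),\qquad P_{00}=\mathcal N(0,\varsigma^2).$$
The scores from neighbors labeled 1 and 0 satisfy
$$f_1(x)=\frac12\Big(\frac{\beta x^2}{1+\beta}-\log(1+\beta)\Big)\ge-\beta,\qquad f_0(x)\ge\log\varsigma-\frac{x^2}2.$$
For $\beta\le1$, we have $f_1>0$ on $[2,3]$.

Let $\psi=-\log\inf_t\phi_t(P_{11},P_{01})$, which tends to 0 with $\beta$, and put $\lambda\nu_d=\theta'/\psi$. For small $\beta$ and $\eta$,
$$\Theta\ge\theta'(1-\eta)(1-e^{-\psi})/\psi>\theta .$$
We also take $\beta$ small enough that $\lambda\nu_d>2$ and
$$\xi:=(1+\beta)(\tfrac12+\beta)\theta'+6\beta<1.$$
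Let $C_0L$ bound all degrees w.h.p. The remaining constants are chosen in the following order.

1. Take $T\ge3$ such that $P_{01}([-T,T])\ge e^{-\beta/C_0}$ and, for independent standard normal $x_i$ and all $s\ge1$,
$$\mathbb P\Big(\max_{i\le s}|x_i|\le T,\ \sum_{i\le s}f_1(x_i)>0\Big)\ge c\,e^{-(1+\beta)\psi s}.$$
This is possible by Cramér's theorem, since the rate $-\log\inf_{t\ge0}\mathbb E[e^{tf_1(x_1)};|x_1|\le T]$ tends to $\psi$ as $T\to\infty$.

2. Take $\varsigma$ so large that $f_0>0$ on $[-T,T]$ and $P_{00}(f_1>\beta C_0L)\ge n^{-\beta}$ for large $n$. The three variances are then distinct, so Assumptions 1 and 2 of [9] hold.

3. Define $\delta>0$ by $P_{00}([2,3])^\delta=e^{-\beta}$. Take $\eta$ so small that $(1-\eta)^{2C_0}\ge e^{-\beta}$ and w.h.p. every vertex has at most $\delta L$ neighbors in community 0.

Call a selected vertex *eligible* if it has a nonempty source, an unprocessed neighbor, and at most $(\frac12+\beta)\lambda\nu_dL$ processed neighbors.

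W.h.p. there are at most $\frac12(1+\beta)\lambda\nu_dL|V|$ edges. So at most a fraction $(1+\beta)/(1+2\beta)$ of the vertices violate the last condition. The vertices violating the first condition are pairwise nonadjacent, and so are those violating the second. Each of these two sets has size $O(n/L)$. Hence, for typical locations, every order has at least $cn$ eligible vertices.

Open a trial at each eligible $u$ whose distance from all earlier such choices exceeds 4, until $\lfloor n/L^2\rfloor$ trials are open. This number is reached because each choice excludes $O(L)$ vertices. On opening a trial, fix an unprocessed neighbor $v$ of $u$ and impose the following requirements.

- The vertices $u$ and $v$ are in community 0. All other unprocessed vertices of $N(u)\cup N(v)$ are in community 1.
- $f_1(X_{uv})>\beta C_0L$.
- Every other edge at $u$ or $v$ has weight in $[2,3]$ if its other end is in community 0, and in $[-T,T]$ otherwise.
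- The source vertices of $u$ whose true and estimated labels are both 1, if there are any, contribute a positive total score.

Different trials use different steps. Stop assigning steps to a trial if $u$ or $v$ has more than $\delta L$ processed neighbors in community 0. W.h.p. this never happens.

By the choice of constants, each trial's product of conditional probabilities is at least $cn^{-\xi}$. By Lemma 5, w.h.p. some trial meets all its requirements.

In that trial the source of $u$ has positive score, so $u$ is labeled 1. Every edge at $u$ or $v$ other than $uv$ has score at least $-\beta$, whatever the current labels are. Hence, whenever one of $u,v$ has label 1, the other receives label 1 in the next round. ∎

## Appendix C. Exact recovery on the initial set

We use a restricted maximum likelihood estimator, as in [6, 9]. A compactness argument replaces their separation assumptions.

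**Proposition 6.** *If $\Theta>0$ and $R\ge r$, then w.h.p. the MAP labeling of $V_0$ equals $\omega\circ\sigma^*$ for a permissible $\omega$.*

*Proof.* It suffices to find some randomized estimator with this property. One orbit of the permissible relabelings then has posterior mass $1-o(1)$ w.h.p. Its at most $k!$ members have equal mass, so it contains the MAP labeling.

We may therefore smooth the weights as in Section 5, with $\epsilon=1/2$. The log-likelihood ratios are now bounded, and still $\Theta>0$.

**An estimator.** Let $B=[-R,R]^d$. For a labeling $\sigma$ of $V_0$, put $\rho_\sigma=(\lambda L)^{-1}\sum_{v}\delta_{(v,\sigma(v))}$. Fix a metric for weak convergence, and choose $\epsilon_n\to0$ such that w.h.p. $\rho_{\sigma^*}$ is within $\epsilon_n$ of $\mathrm{Leb}\otimes\pi$. Let $\bar\sigma$ maximize the likelihood among labelings satisfying this constraint.

On $B\times Z^2$ define
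$$\Delta\big((x,a,b),(x',a',b')\big)=1-\phi_{1/2}\big(P_{aa'}(|x-x'|),P_{bb'}(|x-x'|)\big),$$
with $\Delta=0$ when $|x-x'|>r$. Let $\Delta(\sigma)$ be its sum over ordered pairs of distinct points $(v,\sigma^*(v),\sigma(v))$.

Given locations and true labels, a fixed $\sigma$ is at least as likely as $\sigma^*$ with probability at most $e^{-\Delta(\sigma)/2}$. This is the Chernoff bound with $t=1/2$. There are $e^{O(L)}$ labelings, so w.h.p. $\Delta(\bar\sigma)\le L^{3/2}$.

**Passing to the limit.** The random measures $(\lambda L)^{-1}\sum_v\delta_{(v,\sigma^*(v),\bar\sigma(v))}$ are tight. Let $\rho$ be a subsequential limit in distribution. Its $(x,a)$- and $(x,b)$-marginals both equal $\mathrm{Leb}\otimes\pi$.

We claim that $\iint\Delta\,d\rho\,d\rho=0$ almost surely. For each choice of the four labels, approximate $\Delta$ within $\varepsilon$ in $L^1(B^2)$ by a continuous function. By the Mecke equation, this changes $\Delta(\sigma)/L^2$, uniformly in $\sigma$, by an amount with expectation $O(\varepsilon)$. It changes the limiting integral by $O(\varepsilon)$. For continuous functions the normalized sums converge to the integral, and the claim follows.

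**Identifying the limit.** Let $E_{ab}$ be the set of $x\in B$ with $\int\Delta((x,a,b),\cdot)\,d\rho=0$. This integral is a sum of convolutions of bounded functions with integrable ones. It is therefore continuous in $x$, and $E_{ab}$ is closed.

Fix $a$. The sets $E_{ab}$, $b\in Z$, cover almost all of $B$, and hence all of it. They are also disjoint. Indeed, if $x\in E_{ab}\cap E_{ac}$, the second marginal gives $P_{bb'}(|x-x'|)=P_{cb'}(|x-x'|)$ for all $b'$ and almost all $x'\in B$ within distance $r$ of $x$. The cube $B$ contains an orthant of the radius-$r$ ball about $x$, so $\Theta>0$ forces $b=c$.

Since $B$ is connected, exactly one of these sets is nonempty, say $E_{a\omega(a)}$. Thus $\rho$ is carried by $\{b=\omega(a)\}$. Its marginals show that $\omega$ is a bijection preserving $\pi$. The claim then shows that $\omega$ is permissible. Consequently $\bar\sigma$ makes $o(L)$ errors in probability, up to a permissible relabeling.

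**Removing the remaining errors.** Apply the Chernoff bound, Lemma 4 with $\gamma=2^{-d}$, and the Mecke equation. They show that w.h.p. at every vertex of $V_0$, given the true labels of the others, the true label wins by a log-likelihood margin of at least $cL$. The $o(L)$ errors change each margin by $o(L)$. One application of the plug-in rule within $V_0$ is therefore exact. ∎

For permissible $\omega$, the triples $(V,\omega\circ\sigma^*,X)$ and $(V,\sigma^*,X)$ have the same law. By a union bound over $\omega$, it suffices to prove that the algorithm returns $\sigma^*$ w.h.p. when started from the true labels on $V_0$. We analyse that run from now on.

## Appendix D. Propagation proof

Assume $d\ge2$, $\Theta>1$ and $R\ge r$. Let $\gamma$ be the fraction of the unit sphere on which the first coordinate exceeds $r/(2R)$. Then $0<\gamma<1/2$, and $\gamma\to1/2$ as $R\to\infty$.

### D.1. Stalled sets

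Call $U\subseteq V\setminus V_0$ *$s$-stalled* if $\mathcal I^*_{N(u)\setminus U}(u)\le s$ for every $u\in U$. By monotonicity, a union of $s$-stalled sets is $s$-stalled.

Let $J(w)\in[0,\infty]$ be the least $s$ for which $w$ lies in an $s$-stalled set, with $J=\infty$ on $V_0$. Put $I(u)=\mathcal I^*_{N(u)}(u)$. Both $I$ and $J$ depend only on $(V,\sigma^*)$.

**Proposition 7.** *There is $c_0>0$ such that, for every $\varepsilon>0$, w.h.p. $I,J\ge c_0L$ everywhere and*
$$\sum_ue^{-I(u)}\le n^{1-\Theta+\varepsilon},\qquad\sum_we^{-2J(w)}\le n^{1-2\gamma\Theta+\varepsilon}.$$

*Proof.* The bound on the first sum follows from Lemma 4, the Mecke equation and Markov's inequality. Since $\Theta>1$, it implies the lower bound on $I$.

Fix $0<s<\gamma\Theta$, and let $U=\{w:J(w)\le sL\}$. This set is $sL$-stalled. We shall show that for every $\varepsilon'>0$, w.h.p.
$$|U|\le n^{1-\Theta+2s+\varepsilon'}. \tag{3}$$

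**Bad sites.** Take a cubic grid of *sites* in the torus, containing the origin, with spacing between $R/(2d)$ and $R/d$. For a site $z$ and a vertex $u$ with $R\le\|u-z\|\le2R$, put
$$A(u,z)=\{x:\|x-u\|\le r,\ \|x-z\|<\|u-z\|\}.$$
This set contains at least a fraction $\gamma$ of each sphere about $u$ of radius at most $r$. Call $z$ *bad* if $\mathcal I^*_{V\cap A(u,z)}(u)\le sL$ for some such $u$.

By Lemma 4 and the Mecke equation, a site is bad with probability $O(Ln^{s-\gamma\Theta})$. These events are independent for sites at mutual distances greater than $6R$.

A *window* is a grid cube with $2\lfloor L\rfloor+1$ sites per side. Any $M$ sites include order $M$ sites at mutual distances greater than $6R$. A union bound therefore gives a constant $M$ such that w.h.p. no window has more than $M$ bad sites. Also, w.h.p. the window centered at the origin has none.

**Clear sites.** Call a site *clear* if the open ball of radius $R$ about it misses $U$. The origin is clear.

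If $z$ is clear and not bad, then the open ball of radius $2R$ about $z$ misses $U$. Otherwise, the point $u\in U$ nearest to $z$ would have $A(u,z)\cap U=\emptyset$, and the stalling condition would make $z$ bad. In particular, all grid neighbors of $z$ are clear.

A *slice* of a window is obtained by fixing one coordinate. The *core* of the window is the union of its slices containing no bad site. There are such slices in every direction, each is connected, and slices in different directions meet. Since $d\ge2$, the core is connected.

A site outside the core shares each of its coordinates with a bad site, so the core omits at most $M^d$ sites. Cores of windows with adjacent centers therefore meet. The union of all cores is thus connected, contains the origin, and has no bad site. All its sites are clear. It follows that each window has at most $M^d$ sites that are not clear.

**Components of $U$.** Join points of $U$ at distance at most $r$. The site nearest to a point of $U$ is within $R/2$ of it and is not clear. Along a path in $U$, consecutive nearest sites are within $2R$ of each other. A path reaching distance $2R(M^d+1)$ from its start would produce more than $M^d$ such sites in one window. So every component has bounded diameter and $O(L)$ vertices.

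We now use extreme points, as is standard in connectivity proofs for geometric graphs [11]. Let $u_-$ and $u_+$ be the vertices of a component with least and greatest first coordinate in a local chart. They may coincide. Consider the open half-balls of radius $r$ to the left of $u_-$ and to the right of $u_+$. They are disjoint and miss $U$. Each therefore gives its center true affinity at most $sL$.

By Lemma 4, independence and the Mecke equation, the expected number of such pairs at bounded distance is
$$O(nL)\cdot\big(k^2n^{s-\Theta/2}\big)^2.$$
Markov's inequality proves (3).

**Conclusion.** For small $s$, (3) shows that $U$ is empty, which is the lower bound on $J$.

For the second sum, fix a large integer $q$ and apply (3) at the levels $s_j=j\gamma\Theta/q$, $1\le j<q$. The vertices with $s_{j-1}L<J\le s_jL$ contribute at most $n^{1-\Theta+2\gamma\Theta/q+\varepsilon'}$. Those with $J>s_{q-1}L$ contribute $O(n^{1-2\gamma\Theta+2\gamma\Theta/q})$. Since $2\gamma\le1$, the bound follows. ∎

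Fix a small $\varepsilon>0$. From now on we condition on a pair $(V,\sigma^*)$ that satisfies Proposition 7 and the vertex-count bounds of Appendix A. Hölder's inequality gives
$$\sum_ue^{-sI(u)}\le n^{1-s\Theta+\varepsilon}\ \ (0<s\le1),\qquad\sum_we^{-sJ(w)}\le n^{1-s\gamma\Theta+\varepsilon}\ \ (0<s\le2). \tag{4}$$

If a fixed source $S$ carries true labels, the Chernoff bound shows that the plug-in rule errs at $u$ with probability at most $ke^{-\mathcal I^*_S(u)}$. In particular, by (4), the following holds w.h.p.

**(G)** At every vertex whose neighbors are all correctly labeled, a refinement round returns the true label.

### D.2. Errors are sparse

Assume $\mathrm M_\alpha$ with $\kappa:=\alpha-1\in(0,1]$. For an edge $uz$, put $\bar p=\max_{a,b}p_{ab}$, $\underline p=\min_{a,b}p_{ab}$, and $W_{uz}=(\bar p/\underline p)(X_{uz})\ge1$. Then
$$\int\bar p\,(\bar p/\underline p)^\kappa\,d\mu\le k^4K,\qquad \phi_t(P_{ab},P_{a'b'})\ge\int\underline p\,d\mu\ge\mathbb E\,W_{uz}^{-1}\ge(k^4K)^{-1/\kappa}. \tag{5}$$
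The last step is Jensen's inequality. Thus each summand in an affinity is bounded by a constant.

Let $a=\sigma^*(u)$, $b\ne a$ and $F\subseteq S\subseteq N(u)$. Choose $t=t(u,S,b)\in(0,1)$ with
$$\prod_{z\in S}\phi_t(P_{b\sigma^*(z)},P_{a\sigma^*(z)})\le2e^{-\mathcal I^*_S(u)},$$
and define
$$\Gamma(u,S,F,b)=\prod_{z\in S\setminus F}\Big(\frac{p_{b\sigma^*(z)}}{p_{a\sigma^*(z)}}(X_{uz})\Big)^{\kappa t}\ \prod_{z\in F}W_{uz}^\kappa .$$
Suppose the estimated labels are correct on $S\setminus F$, and $b$ has plug-in likelihood at least that of $a$. Then $\Gamma\ge1$. By independence, Jensen's inequality and (5),
$$\mathbb E\,\Gamma(u,S,F,b)\le2C^{|F|}e^{-\kappa\mathcal I^*_S(u)}. \tag{6}$$

Fix an integer $m>4/(\kappa c_0)$. Call a propagation step *regular* if, before it, every vertex has at most $m$ wrongly labeled neighbors.

At a regular step, true and estimated affinities differ by at most a constant $C_1$. Suppose that $w$ is selected, with source $S$. By the greedy rule, the unprocessed set is $(\mathcal I^*_S(w)+2C_1)$-stalled, and it contains $w$. Hence
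$$\mathcal I^*_S(w)\ge J(w)-2C_1. \tag{7}$$
No weight at $w$ has been read yet. So, given the past, the probability of mislabeling $w$ at a regular step is at most
$$Ce^{-\kappa J(w)}\ \text{ in general},\qquad Ce^{-J(w)}\ \text{ if its source contains no error}. \tag{8}$$

Call $u$ *fragile* if some labeling of $N(u)$ with at most $m$ errors makes a wrong label for $u$ at least as likely as the true one. This event depends only on the weights at $u$. By (6),
$$\mathbb P(u\text{ is fragile})\le L^{O(1)}e^{-\kappa I(u)}. \tag{9}$$

**Lemma 8.** *W.h.p. every ball of radius $L$ about a vertex contains at most $m$ propagation errors and at most $m$ fragile vertices.*

*Proof.* There are $nL^{O(1)}$ sets of $m+1$ vertices lying in such a ball.

For errors we argue as in [8, 9]. Up to and including the first violation, all steps are regular. By (8) and successive conditioning, a given set of $m+1$ vertices is mislabeled at regular steps with probability at most $(Cn^{-\kappa c_0})^{m+1}$.

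For fragility we use Finner's inequality [4]. It states that if events are determined by independent variables, and each variable enters at most two events, then the probability of their intersection is at most the product of the square roots of their probabilities. Each weight enters the fragility events of its two ends only. By (9), a given set of $m+1$ vertices is therefore fragile with probability at most $L^{O(1)}n^{-\kappa c_0(m+1)/2}$.

Both union bounds are $o(1)$. ∎

Call a propagation error *primary* if its source contains no error. From any error, move to an earlier wrongly labeled neighbor for as long as possible. On the event of Lemma 8, this reaches a primary error within $m$ moves.

## Appendix E. Refinement

For distinct vertices $u$ and $w$, let $\mathcal E(u,w)$ be the event that:

- $u$ is fragile;
- $w$ is a primary error made at a regular step;
- no vertex of $N(u)\cup\{u\}$ is mislabeled before that step.

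**Lemma 9.** *Under $\mathrm M_\alpha$ with $1<\alpha\le2$,*
$$\mathbb P(\mathcal E(u,w))\le L^{O(1)}e^{-J(w)-\kappa I(u)}.$$

*Proof.* We may assume $w\notin V_0$. Consider an auxiliary run in which each vertex of $N(u)\cup\{u\}$ receives its true label when selected. The greedy order uses only locations and estimated labels, so this run never reads a weight at $u$. On $\mathcal E(u,w)$, it agrees with the real run up to the selection of $w$.

Stop the auxiliary run when it selects $w$, and condition on the weights it has read. The source $S$ of $w$ is now fixed, and all weights at $u$ and at $w$ are unread. We may assume (7), since otherwise $\mathcal E(u,w)$ cannot occur.

The primary error at $w$ implies that for some $b'\ne\sigma^*(w)$,
$$\Gamma':=\prod_{z\in S}\Big(\frac{p_{b'\sigma^*(z)}}{p_{\sigma^*(w)\sigma^*(z)}}(X_{wz})\Big)^{t(w,S,b')}\ge1 .$$
Fragility of $u$ implies $\Gamma:=\Gamma(u,N(u),F,b)\ge1$ for some $b$ and some $F$ with $|F|\le m+1$, where we include $w$ in $F$ if $w\in N(u)$.

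The two products share at most the weight $X_{uw}$. Its combined factor has expectation at most $\int\bar p\,(\bar p/\underline p)^\kappa d\mu$. All other factors are independent. By (5) and Jensen's inequality,
$$\mathbb E[\Gamma\Gamma']\le Ce^{-\mathcal I^*_S(w)-\kappa I(u)}.$$
Apply (7) and sum over the $L^{O(1)}$ choices of $b$, $b'$ and $F$. ∎

**Proof of Theorem 2.**

*The case $\alpha=1$.* Both parts assume $\Theta>2$. Choose $R$ with $\gamma\Theta>1$. Until the first error, estimated affinities equal true ones, so (7) holds with $C_1=0$. Thus $w$ is the first error with probability at most $ke^{-J(w)}$. By (4), w.h.p. propagation makes no error. By (G), neither does refinement.

*The case $\alpha=2$.* For every $R\ge r$, (4) and (9) show that w.h.p. no vertex is fragile. By Lemma 8, one round gives the true labeling. By (G), further rounds preserve it.

*The case $1<\alpha<2$.* Put $\kappa'=\min\{\kappa,1/2\}$. The hypothesis of either part implies $(\frac12+\kappa')\Theta>1$. Take $R$ so large that $(\gamma+\kappa')\Theta>1$. By Lemma 9, the Cauchy–Schwarz inequality and (4),
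$$\sum_{0<\|u-w\|\le L}\mathbb P(\mathcal E(u,w))\le L^{O(1)}\Big(\sum_we^{-2J(w)}\Big)^{1/2}\Big(\sum_ue^{-2\kappa'I(u)}\Big)^{1/2}\le n^{1-(\gamma+\kappa')\Theta+2\varepsilon}.$$
This is $o(1)$ for small $\varepsilon$. We may therefore assume that none of these events occurs, and that (G) and the conclusion of Lemma 8 hold. All steps are then regular. Every vertex that is wrong after round one is fragile, so each neighborhood contains at most $m$ such vertices.

For part (b), suppose that $u$ is wrong after round two. By (G), some $u'\in N(u)$ is wrong after round one, and some neighbor of $u'$ is a propagation error. Both $u$ and $u'$ are fragile.

Take the earliest propagation error in $N(u)\cup N(u')$, a set that contains both $u$ and $u'$. Trace it back to a primary error $w$, which lies within distance $(m+2)r$ of both. At least one of $u,u'$ differs from $w$, so $\mathcal E(u,w)$ or $\mathcal E(u',w)$ occurs. This is a contradiction. Round two is therefore exact, and by (G) so are all later rounds.

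For part (a), enlarge $R$ so that $\alpha\gamma\Theta>1$ as well. If there is a non-primary error, the earliest one, $w'$, has an earlier primary error $w$ as a neighbor. By (8), this happens at regular steps for a given pair with probability at most
$$Ce^{-J(w)-\kappa J(w')}\le C\big(e^{-\alpha J(w)}+e^{-\alpha J(w')}\big).$$
By (4), the sum over neighboring pairs is at most $n^{1-\alpha\gamma\Theta+2\varepsilon}=o(1)$. So w.h.p. all propagation errors are primary, which means that no two of them are neighbors.

Now suppose that $u$ is wrong after round one. It is fragile, and by (G) one of its neighbors is a propagation error. Hence $u$ itself is not a propagation error. The earliest error $w$ in $N(u)$ then gives $\mathcal E(u,w)$, a contradiction. ∎
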